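\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\renewcommand{\S}{\mathbf S}
\newcommand{\I}{\mathbf I}
\newcommand{\cid}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\oF}{\overline F}
\newcommand{\oP}{\overline\Phi}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Extreme entries and Frobenius norm without a fourth moment]{Extreme entries and Frobenius norm of a large sample covariance matrix: asymptotic independence without a fourth moment}
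\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\S$ be the sample covariance matrix of $n$ observations of a $p$-dimensional vector with iid centered components of finite variance. We prove that the extreme off-diagonal entries of $\S$ are asymptotically independent of its Frobenius norm whenever their number has a Poisson limit. No higher moment, no bound on $p$ and no limit law for the norm are needed. For regularly varying components with index $\alpha>2$ we obtain the Poisson limit for every sequence $p\to\infty$. It has a Gumbel, a critical and a Fr\'echet regime, and independence holds in all three. For $\alpha\in(2,4)$, where the norm has stable fluctuations, this solves an open problem of Heiny and Kleemann and disproves their conjecture that the limits are dependent. An example shows that the Poisson hypothesis cannot be replaced by any moment of order below four.
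\end{abstract}
\maketitle

\section{Introduction}

Tests for dependence among a large number of variables are commonly based on one of two summaries of the sample covariance matrix. The sum of its squared entries reacts to many weak dependencies, and its largest entries react to a few strong ones. To combine the two one needs their joint law under independence \cite{LX,HXWP,FJLX}. This paper determines that law for heavy-tailed data.

Let $X,(X_{it})_{i,t\ge1}$ be iid with $\E[X]=0$ and $\E[X^2]=1$, and let $p=p_n\to\infty$. These assumptions are in force throughout. With $\mathbf x_t=(X_{1t},\dots,X_{pt})^\top$ we set
\[
\S=(S_{ij})=\frac1n\sum_{t=1}^n\mathbf x_t\mathbf x_t^\top,\qquad \|\S\|_F^2=\tr(\S^2).
\]
Following \cite{HMY}, the large off-diagonal entries are recorded by the point process
\[
N_n=\sum_{1\le i<j\le p}\varepsilon_{d_p(\sqrt nS_{ij}-d_p)},\qquad
d_p=\sqrt{2\log\tilde p}-\frac{\log\log\tilde p+\log4\pi}{2\sqrt{2\log\tilde p}},\qquad \tilde p=\binom p2 .
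\]

Heiny and Kleemann \cite[Theorem 2.7]{HK} showed that the standardized $\tr(\S^2)$ and $N_n$ converge jointly to a normal variable and an independent Poisson random measure. They assume $\E[|X|^{s+\epsilon}]<\infty$ and $p=O(n^{(s-2)/4})$ for some $s\ge4$ and $\epsilon>0$. For regularly varying $X$ with index $\alpha\in(2,4)$ they found a stable limit for the norm, left the joint behavior open, and conjectured that independence is lost.

We prove that it is not lost. Our main result, Theorem~\ref{thm:main}, says that a Poisson limit for the number of extreme entries implies their asymptotic independence from $\|\S\|_F$, under finite variance alone. For regularly varying $X$, Theorem~\ref{thm:pp} supplies such a limit for every sequence $p\to\infty$, also where $N_n$ is no longer the right normalization. Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering\small\def\arraystretch{1.4}
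\begin{tabular}{|l|l|l|}
\hline
Setting & Extreme entries & Independence from the norm\\ \hline
$\E|X|^{s+\epsilon}<\infty$, $s\ge4$, $p=O(n^{(s-2)/4})$ & Gumbel, \cite{HMY} & \cite{HK}\\ \hline
$\E|X|^{s}<\infty$, $s>2$, $p=O(n^{(s-2)/4})$ & Gumbel, \cite{HMY} & Corollary \ref{cor:gumbel}\\ \hline
regular variation, $\alpha>2$, any $p$ & Theorem \ref{thm:pp} & Corollary \ref{cor:rv}\\ \hline
finite variance, any $p$ & any Poisson limit & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\medskip
\caption{Known and new results.}\label{tab}
\end{table}

\subsection{Related literature on sums, maxima and point processes}
For iid variables, Chow and Teugels \cite{CT} showed that sum and maximum are asymptotically independent when the sum has a normal limit, and dependent when it has a stable limit with a heavy right tail. This dichotomy motivated the conjecture in \cite{HK}. Independence results for covariance and correlation statistics with a normal limit for the sum are given in \cite{LX,HXWP,FJLX}. Shi \cite{Shi} extracts a common criterion from several proofs of this kind: one deletes the summands affected by finitely many exceedances, bounds the error against the concentration function of the sum, and applies the Bonferroni inequalities. Heavy-tailed limits for the Frobenius norm of sample \emph{correlation} matrices are studied in \cite{CPW,HHS}.

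The Gumbel limit for the largest entry goes back to Jiang \cite{J}; see \cite{LLS} for refinements and \cite{HMY,HK2} for point processes. A transition from Gumbel to Fr\'echet behavior is known for maxima of \emph{independent} random walks \cite{MY}. The $S_{ij}$ are dependent, and in the Fr\'echet regime this changes the normalization; see Example~\ref{ex}. We are not aware of an earlier Fr\'echet limit for the off-diagonal entries with growing $p$, or of an earlier joint limit with a stable component.

\subsection{Structure of this paper}
Section~\ref{sec:main} presents the marginal limits, the joint limits, the idea of the proof and an application. The proofs follow in Section~\ref{sec:proofs}. They use the lemmas collected in Section~\ref{sec:aux}.

\subsection{Notation}
Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We write $\varepsilon_x$ for the Dirac measure, $\oP$ for the standard normal tail, $\oF(x)=\P(|X|>x)$ and $a_k=\inf\{x:\oF(x)\le1/k\}$. The points of a unit rate Poisson process on $[0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$, and $X'$ is an independent copy of $X$. The concentration function of a random variable $Q$ is $\omega(Q,w)=\sup_y\P(y<Q\le y+w)$. It is subadditive in $w$.

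\section{Main results}\label{sec:main}

\subsection{Asymptotic distributions of the point process and the Frobenius norm}
We first recall the known marginal limits. They are used only to identify the limits in our corollaries.

\begin{theorem}[{\cite[Theorem 3.2]{HMY}}]\label{thm:hmy}
If $\E[|X|^s]<\infty$ and $p=O(n^{(s-2)/4})$ for some $s>2$, then $N_n\cid N:=\sum_{k\ge1}\varepsilon_{-\log\Gamma_k}$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 2.2 and 2.4]{HK}}]\label{thm:hk}
If $\E[X^4]<\infty$, then $(\tr(\S^2)-\mu_n)/\sigma_n$ is asymptotically standard normal for suitable constants $\mu_n$ and $\sigma_n>0$. If $\oF$ is regularly varying with index $-\alpha$, $\alpha\in(2,4)$, then
\[
\zeta_n:=a_{np}^{-4}\big(n^2\tr(\S^2)-2n(n+p-2)\tr(\S)+np(n+p-2)\big)\cid\zeta,
\]
where $\zeta$ is a non-degenerate $\alpha/4$-stable random variable.
\end{theorem}

Note that $\zeta_n$ is an increasing affine function of $\|\S-c_n\I\|_F^2$ with $c_n=(n+p-2)/n$.

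To remove the growth condition from Theorem~\ref{thm:hmy} we assume
\begin{equation}\label{RV}
\oF\text{ is regularly varying with index }-\alpha<-2,\qquad \lim_{x\to\infty}\P(\pm X>x)/\oF(x)=q_\pm .
\end{equation}
Put $\theta=q_+^2+q_-^2$ and define
\begin{gather*}
H_n(x)=n\tilde p\,\P\big(|XX'|>x,\ \min(|X|,|X'|)>a_p\big),\qquad b_n=\inf\{x>0:H_n(x)\le1\},\\
\Lambda_n(u)=\tilde p\,\oP(u/\sqrt n)+\theta\,(u/b_n)^{-\alpha},\qquad u>0 .
\end{gather*}
The function $\Lambda_n$ is a decreasing bijection of $(0,\infty)$. Its first term counts the entries of $n\S$ that exceed $u$ through a Gaussian fluctuation. Its second term counts those that do so through a single product $X_{it}X_{jt}$.

\begin{theorem}\label{thm:pp}
Assume \eqref{RV}. For every sequence $p\to\infty$,
\[
M_n:=\sum_{i<j:\,S_{ij}>0}\varepsilon_{\Lambda_n(nS_{ij})}\cid M:=\sum_{k\ge1}\varepsilon_{\Gamma_k}\qquad\text{on }[0,\infty).
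\]
\end{theorem}

Let $S_{(1)}\ge S_{(2)}\ge\cdots$ be the ordered values of $(S_{ij})_{i<j}$, and set $\rho_n=b_n/(2\sqrt{n\log p})$.

\begin{corollary}\label{cor:regimes}
Assume \eqref{RV}. The following hold, in {\rm(ii)} and {\rm(iii)} jointly for finitely many $k$.
\begin{enumerate}
\item[(i)] $N_n\cid N$ on $(-\infty,\infty]$ if and only if $\rho_n\to0$.
\item[(ii)] If $\rho_n\to\rho\in(0,\infty)$, then $nS_{(k)}/(2\sqrt{n\log p})\cid\max\{1,\rho(\theta/\Gamma_k)^{1/\alpha}\}$.
\item[(iii)] If $\rho_n\to\infty$, then $nS_{(k)}/b_n\cid(\theta/\Gamma_k)^{1/\alpha}$.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex}
If $\oF(x)\sim Cx^{-\alpha}$, then $b_n^\alpha\sim\frac12C^2np^2\log n$ by Lemma~\ref{lem:prod}(d). The Gumbel regime (i) is therefore exactly
\[
p=o\big((n\log n)^{(\alpha-2)/4}\big).
\]
Since $\P(|XX'|>x)\sim C^2\alpha x^{-\alpha}\log x$, treating the $n\tilde p$ products as independent would give $\log(np^2)$ in place of $\log n$. The difference comes from values of $|X|$ that are too large to occur in the sample.
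\end{example}

\subsection{Joint limiting distribution of the point process and the Frobenius norm}
For Borel sets $B_n\subset\R$, let
\[
\Xi_n=\sum_{i<j}\1\{S_{ij}\in B_n\}\,\varepsilon_{S_{ij}}
\]
be the point process of the off-diagonal entries in $B_n$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\E[X]=0$, $\E[X^2]=1$ and $p\to\infty$. Suppose that $\Xi_n(\R)\cid\Poi(\lambda)$ for some $\lambda\in[0,\infty)$. Then there are Poisson random measures $\Pi_n$ such that, with $c_n=0$,
\begin{equation}\label{eq:main}
\sup_{y,\,\mathcal A}\Big|\P\big(\|\S-c_n\I\|_F\le y,\ \Xi_n\in\mathcal A\big)-\P\big(\|\S-c_n\I\|_F\le y\big)\,\P(\Pi_n\in\mathcal A)\Big|\to0 .
\end{equation}
The supremum is over all $y\in\R$ and all measurable sets $\mathcal A$ of finite point measures. If $\oF$ is regularly varying, then \eqref{eq:main} holds for every real sequence $(c_n)$.
\end{theorem}

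Letting $y\to\infty$ shows that the total variation distance between $\Xi_n$ and $\Pi_n$ tends to zero. Hence $\Pi_n$ may be replaced by $\Xi_n$ in \eqref{eq:main}. The statement involves no normalization of the norm, so it also applies when the norm has no limit law.

\begin{corollary}\label{cor:gumbel}
If $N_n\cid N$, and $Y_n=(\tr(\S^2)-\mu_n)/\sigma_n\cid Y$ for some constants $\mu_n$ and $\sigma_n>0$, then $(Y_n,N_n)\cid(Y,N)$ with $Y$ and $N$ independent. If $\oF$ is regularly varying, $\tr(\S^2)$ may be replaced by $\|\S-c_n\I\|_F^2$.
\end{corollary}

Thus the joint convergence holds if and only if the two marginals converge. Together with Theorem~\ref{thm:hmy}, this lowers the moment order in \cite[Theorem 2.7]{HK} from $s\ge4$ to $s>2$. The next corollary answers the open problem of \cite{HK} for every growth rate of $p$.

\begin{corollary}\label{cor:rv}
Assume \eqref{RV} and let $p\to\infty$ arbitrarily. If $Y_n=(\|\S-c_n\I\|_F^2-\mu_n)/\sigma_n\cid Y$ with $\sigma_n>0$, then $(Y_n,M_n)\cid(Y,M)$ with $Y$ and $M$ independent. In particular, for $\alpha\in(2,4)$,
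\[
(\zeta_n,M_n)\cid(\zeta,M),\qquad\text{and}\qquad(\zeta_n,N_n)\cid(\zeta,N)\ \text{ if }\rho_n\to0,
\]
with independent components in both limits.
\end{corollary}

The reason for independence is a separation of scales. The stable limit is produced by the few data of size $a_{np}$. Multiplied by the largest other component of the same observation, each of them contributes about $a_{np}a_p$ to an off-diagonal entry of $n\S$. Lemma~\ref{lem:prod} shows that $a_{np}a_p=o(b_n)$, although for power tails the margin is only $(\log n)^{1/\alpha}$. For irregular tails the margin can disappear, and then dependence does occur.

\begin{proposition}\label{prop:counter}
There is a symmetric $X$ with $\E[X^2]=1$ and $\E[|X|^s]<\infty$ for all $0<s<4$ such that, for $p=n$,
\[
\limsup_{n\to\infty}\ \sup_{x,y}\big|\P(\|\S\|_F\le y,\,S_{(1)}\le x)-\P(\|\S\|_F\le y)\,\P(S_{(1)}\le x)\big|>\tfrac1{10}.
\]
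\end{proposition}

\subsection{Main challenges in the proof of Theorem \ref{thm:main}}
The proof in \cite{HK} bounds high moments of the part of $\tr(\S^2)$ that involves finitely many given rows of the data matrix. Under finite variance we have no such bounds, and we do not even know the scale on which $\tr(\S^2)$ fluctuates.

We use instead that $\tr(\S^2)$ is a sum of functions of at most two rows. If each row is chosen from two candidates by a fair coin, the norm becomes a quadratic polynomial in the coins. The sign of such a polynomial has small average sensitivity, whatever its coefficients are \cite{DRST,HKM}. Consequently a row can be replaced by a rather atypical one without changing the event $\{\|\S\|_F\le y\}$. The Poisson hypothesis guarantees that the rows taking part in an exceedance are not too atypical. This leads to the following general result.

\begin{theorem}\label{thm:dec}
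For each $n$, let $\xi_1,\dots,\xi_p$ be iid with law $\mu$, let $g,h,\kappa$ be measurable real functions with $h,\kappa$ symmetric, and let $B$ be a Borel set. All of these may depend on $n$. Put
\[
Q=\sum_ig(\xi_i)+\sum_{i<j}h(\xi_i,\xi_j),\qquad\Xi=\sum_{i<j}\1\{\kappa(\xi_i,\xi_j)\in B\}\,\varepsilon_{\kappa(\xi_i,\xi_j)} .
\]
Assume that
\begin{enumerate}
\item[(D1)] $\Xi(\R)\cid\Poi(\lambda)$ for some $\lambda\in[0,\infty)$;
\item[(D2)] for every sequence $L\to\infty$ with $1\le L\le p$ there are sets $\mathcal G$ and numbers $w>0$ with
\[
p\,\mu(\mathcal G^c)\le L,\qquad p^2\,\P\big(\xi_1,\xi_2\in\mathcal G,\ |h(\xi_1,\xi_2)|>w\big)\to0,\qquad\omega(Q,w)\to0 .
\]
\end{enumerate}
Then there are Poisson random measures $\Pi_n$ with
\[
\sup_{y,\mathcal A}\big|\P(Q\le y,\,\Xi\in\mathcal A)-\P(Q\le y)\,\P(\Pi_n\in\mathcal A)\big|\to0 .
\]
\end{theorem}

Condition (D2) concerns only the direct interaction of two rows. Nothing is assumed about the size of the contribution of a whole row. The coupling used in the proof is the usual one of the Chen--Stein method for point processes \cite{BB}.

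\subsection{An application to independence testing}
Suppose that the components are iid under the null hypothesis, with a known marginal law satisfying \eqref{RV} for some $\alpha\in(2,4)$. Let $F_\zeta$ be the distribution function of $\zeta$ and put
\[
P_1=1-F_\zeta(\zeta_n),\qquad P_2=1-\exp\big(-\Lambda_n(nS_{(1)})\big),
\]
with $P_2=1$ if $S_{(1)}\le0$. By Corollary~\ref{cor:rv}, $(P_1,P_2)$ converges to a pair of independent uniform variables. Rejecting when $\min(P_1,P_2)<1-\sqrt{1-\beta}$, as in \cite{HK}, therefore has asymptotic level $\beta$ for every sequence $p\to\infty$. One does not need to decide which regime of Corollary~\ref{cor:regimes} applies.

\section{Proofs}\label{sec:proofs}
We write $\xi_i=(X_{i1},\dots,X_{in})$ for the rows of the data matrix and $T_{ij}=nS_{ij}=\langle\xi_i,\xi_j\rangle$. Constants $C$ may change from line to line. For independent centered $Z_t$ with $|Z_t|\le y$ and $\sum_t\E[Z_t^2]\le v$, the inequalities of Bernstein and Bennett \cite[Chapter 2]{BLM} give
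\begin{equation}\label{eq:bb}
\P\Big(\Big|\sum_tZ_t\Big|>x\Big)\le2\min\Big\{\exp\Big(-\frac{x^2}{2v+2xy/3}\Big),\ \Big(\frac{ev}{xy}\Big)^{x/y}\Big\},\qquad x>0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:pp} and Corollary \ref{cor:regimes}}
Fix $\tau>0$ and define $u=u_n$ by $\Lambda_n(u)=\tau$. The main task is to show
\begin{equation}\label{eq:count}
M_n([0,\tau))=\#\{i<j:T_{ij}>u\}\cid\Poi(\tau).
\end{equation}
The definition of $\Lambda_n$ gives
\begin{equation}\label{eq:u}
u\ge(2-o(1))\sqrt{n\log p},\qquad u\ge(\theta/\tau)^{1/\alpha}b_n,\qquad u=O\big(b_n+\sqrt{n\log p}\big).
\end{equation}
Passing to subsequences, we may assume that either (I) $\rho_n$ is bounded or (II) $\rho_n\to\infty$. By Lemma~\ref{lem:prod}(c),
\[
p^2\le n^{\alpha/2-1+o(1)}\ \text{ in case (I)},\qquad p^2\ge n^{\alpha/2-1-o(1)}\ \text{ in case (II)}.
\]
Fix $\epsilon\in(0,1/2)$. Put $y=\sqrt n/\log^2n$ in case (I), and $y=\delta u$ in case (II), where $\delta\in(0,1/2)$ is chosen below. As in the classical treatment of large deviations \cite{Nag}, we separate the big summands. A product $Y_{ijt}=X_{it}X_{jt}$ is called \emph{big} if $|Y_{ijt}|>y$, and $\wt T_{ij}$ is the sum over $t$ of the products that are not big.

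With $m_n$ from Lemma~\ref{lem:prod}, define
\[
J^H_{ij}=\1\{Y_{ijt}>u\text{ and }|X_{it}|,|X_{jt}|\le m_n\text{ for some }t\}.
\]
Let $J^G_{ij}=\1\{\wt T_{ij}>u\}$ in case (I) and $J^G_{ij}=0$ in case (II), and set $J_{ij}=\max(J^G_{ij},J^H_{ij})$. These indicators do not depend on $\epsilon$ or $\delta$.

\subsubsection*{Step 1: exceptional pairs.}
Call $(i,j)$ \emph{exceptional} if it has at least two big products, or if it has one big product and $|\wt T_{ij}|>\epsilon u$. In case (II) we call it exceptional whenever $|\wt T_{ij}|>\epsilon u$. We claim that a given pair is exceptional with probability $o(p^{-2})$.

Let $Y=XX'$ and $\wt Y=Y\1\{|Y|\le y\}$. Since $\E[|Y|^r]<\infty$ for all $0<r<\alpha$, Markov's inequality bounds $n\P(|Y|>y)$ by $n^{1-\alpha/2+o(1)}$ in case (I) and by $n(np^2)^{-1+o(1)}$ in case (II). In both cases
\begin{equation}\label{eq:big}
n\,\P(|Y|>y)\le p^{-2+o(1)} .
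\end{equation}
So two big products occur with probability at most $p^{-4+o(1)}$. Now fix $r\in(2,\alpha)$.

In case (I) we have $|\E[\wt Y]|\le Cy^{1-r}$ and $1-\E[\wt Y^2]\le Cy^{2-r}$. Hence, for some $\gamma>0$,
\begin{equation}\label{eq:mom}
\sqrt n\,|\E[\wt Y]|+|\Var(\wt Y)-1|=O(n^{-\gamma}).
\end{equation}
Also $uy/n\to0$. By \eqref{eq:bb} and \eqref{eq:u}, a sum of $n-1$ independent copies of $\wt Y$ exceeds $\epsilon u$ in modulus with probability at most $p^{-2\epsilon^2+o(1)}$. Multiplying by \eqref{eq:big} proves the claim.

In case (II) we have $|\E[\wt T_{12}]|\le n/y=o(u)$, and $u\ge p^{1/\alpha}$ eventually. Write $\wt T_{12}=T'+T''$, where $T'$ collects the products of modulus at most $\sqrt u$. The variance of $T''$ is at most $Cnu^{1-r/2}$, and $n\le u^2$. The two bounds in \eqref{eq:bb} give, for some $c>0$,
\[
\P\big(|T'-\E T'|>\tfrac{\epsilon u}3\big)\le2e^{-c\min(u^2/n,\sqrt u)},\qquad
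\P\big(|T''-\E T''|>\tfrac{\epsilon u}3\big)\le2\big(Cu^{1-r/2}\big)^{\epsilon/(6\delta)} .
\]
The first is $o(p^{-2})$ because $u^2/(n\log p)\to\infty$. The second is $o(p^{-2})$ if $\delta$ is small enough.

\subsubsection*{Step 2: whp $J_{ij}=\1\{T_{ij}>u\}$ for all $i<j$.}
Whp no pair is exceptional and all $|X_{it}|\le m_n$. On this event the equality is clear for a pair without big products. If a pair has one big product $Y_{ijt}$, then $|T_{ij}-Y_{ijt}|\le\epsilon u$ and $J_{ij}=\1\{Y_{ijt}>u\}$. The equality can then fail only if $(1-\epsilon)u<Y_{ijt}\le(1+\epsilon)u$. By Lemma~\ref{lem:prod}(b) and \eqref{eq:u}, the expected number of such products with both factors at most $m_n$ in modulus is at most
\[
\tau\big((1-\epsilon)^{-\alpha}-(1+\epsilon)^{-\alpha}\big)+o(1).
\]
Now let $\epsilon\downarrow0$.

\subsubsection*{Step 3: $\tilde p\,\E[J_{12}]\to\tau$.}
Let $\pi_0=\P(XX'>u,\ |X|,|X'|\le m_n)$. By Lemma~\ref{lem:prod}(b), $n\pi_0=O(p^{-2})$ and
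\[
\tilde p\,\E[J^H_{12}]=\tilde p\,\big(1-(1-\pi_0)^n\big)=\theta(u/b_n)^{-\alpha}+o(1).
\]
Next, $\tilde p\,\E[J^G_{12}]=\tilde p\,\oP(u/\sqrt n)+o(1)$. In case (II) both sides tend to zero. In case (I) this follows from Lemma~\ref{lem:cramer} and \eqref{eq:mom}, because $u/\sqrt n=O(\sqrt{\log n})$ and so $(u/\sqrt n)^3y/\sqrt n\to0$. Finally, $J^G_{12}=J^H_{12}=1$ makes the pair exceptional. Adding up gives $\tilde p\,\E[J_{12}]=\Lambda_n(u)+o(1)$.

\subsubsection*{Step 4: $p^3\E[J_{12}J_{13}]\to0$.}
We have
\[
\E[J_{12}J_{13}]=\E\big[\E[J_{12}\mid\xi_1]^2\big]\le2\E[J^G_{12}J^G_{13}]+2\E[J^H_{12}J^H_{13}].
\]
In case (I) the summands of $\wt T_{12}+\wt T_{13}$ have variance $2+o(1)$, since $Y_{12t}$ and $Y_{13t}$ are uncorrelated. Therefore \eqref{eq:bb} and \eqref{eq:u} yield
\[
\E[J^G_{12}J^G_{13}]\le\P(\wt T_{12}+\wt T_{13}>2u)\le2e^{-(1-o(1))u^2/n}\le p^{-4+o(1)} .
\]
For the second term we distinguish whether the two products belong to the same $t$. This gives
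\[
\E[J^H_{12}J^H_{13}]\le n\pi_0\,\oF(u/m_n)+(n\pi_0)^2=o(p^{-3}),
\]
because $u/(m_na_p)\to\infty$ by Lemma~\ref{lem:prod}(a).

\subsubsection*{Conclusion.}
Each $J_{ij}$ is independent of the family of indicators whose indices avoid $i$ and $j$. By \cite[Theorem 1]{AGG} (see also \cite{SB}), the total variation distance between $\sum_{i<j}J_{ij}$ and $\Poi(\tilde p\,\E[J_{12}])$ is at most $Cp^3(\E[J_{12}]^2+\E[J_{12}J_{13}])$. Steps 2--4 now give \eqref{eq:count}.

Apply Theorem~\ref{thm:main}, whose proof below does not use the present theorem, with $B_n=(u/n,\infty)$. It shows that $M_n$ restricted to $[0,\tau)$ is at vanishing total variation distance from a Poisson random measure. By \eqref{eq:count}, the mean measure of the latter gives $[0,\tau')$ a mass tending to $\tau'$, for every $\tau'\le\tau$. Hence the Laplace functionals converge and $M_n\cid M$. \qed

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
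We have $N_n((x,\infty])=M_n([0,\tau_n(x)))$ with
\[
\tau_n(x)=\Lambda_n\big(\sqrt n(d_p+x/d_p)\big)=e^{-x}+o(1)+(1+o(1))\,\theta\rho_n^\alpha ,
\]
which gives (i). Theorem~\ref{thm:pp} also yields $\Lambda_n(nS_{(k)})\cid\Gamma_k$, jointly in $k$. In (ii), $\Lambda_n(2x\sqrt{n\log p})$ tends to $\infty$ for $x<1$ and to $\theta(\rho/x)^\alpha$ for $x>1$. In (iii), $\Lambda_n(xb_n)\to\theta x^{-\alpha}$. The inverses of these monotone functions converge locally uniformly, and the claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}
If $\lambda=0$, take $\Pi_n=0$. From now on let $\lambda>0$.

\subsubsection*{Step 1: removing rows that produce clusters.}
Put $I(x,x')=\1\{\kappa(x,x')\in B\}$ and $q(x)=\E[I(x,\xi_1)]$. By Lemma~\ref{lem:hub} there is a sequence $\epsilon_n\to0$ with $1/p\le\epsilon_n\le1$ and $p\,\P(q(\xi_1)>\epsilon_n/p)\to0$. Let
\[
I'(x,x')=I(x,x')\,\1\{q(x)\le\epsilon_n/p,\ q(x')\le\epsilon_n/p\}.
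\]
Define $\Xi'$ like $\Xi$ with $I'$ in place of $I$, and put $W=\Xi'(\R)$. Then $\Xi'=\Xi$ whp, and
\begin{equation}\label{eq:q}
q'(x):=\E[I'(x,\xi_1)]\le\epsilon_n/p\qquad\text{for all }x.
\end{equation}
With $\lambda_n=\E[W]$ we obtain
\[
\Var(W)\le\lambda_n+p(p-1)(p-2)\,\E[q'(\xi_1)^2]\le\lambda_n(1+2\epsilon_n).
\]
Since $W$ is tight, Chebyshev's inequality shows that $\lambda_n$ is bounded. Thus $W$ is bounded in $L^2$ and $\lambda_n\to\lambda$.

Let $(\eta_1,\eta_2)$ have the law of $(\xi_1,\xi_2)$ given $I'(\xi_1,\xi_2)=1$. Its density with respect to $\mu\otimes\mu$ is at most $\tilde p/\lambda_n$. By \eqref{eq:q}, the common marginal law $\nu$ has density at most $D:=C\epsilon_np$ with respect to $\mu$. Let $\eta_2'$ have law $\nu$, and take $(\eta_1,\eta_2)$, $\eta_2'$ and $(\xi_i)$ independent. We write $Q[x,x']$ for the value of $Q$ at $(x,x',\xi_3,\dots,\xi_p)$.

\subsubsection*{Step 2: planting an exceedance does not change the side of $Q$.}
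We show that
\begin{equation}\label{eq:plant}
\sup_y\P\big(\1\{Q[\eta_1,\eta_2]\le y\}\ne\1\{Q\le y\}\big)\to0 .
\end{equation}
First consider the independent pair $(\eta_1,\eta_2')$. Apply Lemma~\ref{lem:replace} to the first row. Then, with $\eta_1$ held fixed, apply it to the second row. This gives
\begin{equation}\label{eq:plant2}
\sup_y\P\big(\1\{Q[\eta_1,\eta_2']\le y\}\ne\1\{Q\le y\}\big)\le2\sqrt2\,\big(D/(p-1)\big)^{1/4}\to0 .
\end{equation}
Next use (D2) with $L=\epsilon_n^{-1/2}$. Then $\nu(\mathcal G^c)\le DL/p\to0$. Both $(\eta_1,\eta_2)$ and $(\eta_1,\eta_2')$ have densities of order $O(p^2)$, so
\begin{equation}\label{eq:hsmall}
|h(\eta_1,\eta_2)|\le w\quad\text{and}\quad|h(\eta_1,\eta_2')|\le w\qquad\text{whp.}
\end{equation}

We can write $Q[x,x']=\Delta(x)+\Delta(x')+h(x,x')$, where the random function $\Delta$ depends only on $\xi_3,\dots,\xi_p$. Let
\[
E=\{Q\le y-2w\},\qquad\psi=\P\big(2\Delta(\eta_1)>y-w\mid\xi_1,\dots,\xi_p\big).
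\]
Given the $\xi_i$, the variables $\Delta(\eta_1)$ and $\Delta(\eta_2')$ are iid. By \eqref{eq:hsmall} and \eqref{eq:plant2}, uniformly in $y$,
\[
\E[\1_E\psi^2]\le\P\big(E,\ \Delta(\eta_1)+\Delta(\eta_2')>y-w\big)\le\P\big(E,\ Q[\eta_1,\eta_2']>y-2w\big)+o(1)=o(1).
\]
If $Q[\eta_1,\eta_2]>y$ and $|h(\eta_1,\eta_2)|\le w$, then $2\Delta(\eta_l)>y-w$ for $l=1$ or $l=2$. Therefore
\[
\P\big(Q\le y-2w,\ Q[\eta_1,\eta_2]>y\big)\le2\,\E[\1_E\psi]+o(1)=o(1).
\]
The same argument with $E=\{Q>y+2w\}$ and the event $\{2\Delta(\eta_1)\le y+w\}$ gives
\[
\P\big(Q>y+2w,\ Q[\eta_1,\eta_2]\le y\big)=o(1).
\]
Since $\omega(Q,4w)\to0$, we obtain \eqref{eq:plant}.

\subsubsection*{Step 3: a recursion for the joint law.}
Put $\sigma=\kappa(\eta_1,\eta_2)$. By \eqref{eq:q}, replacing $(\xi_1,\xi_2)$ by $(\eta_1,\eta_2)$ changes $\Xi'$ into $\Xi'+\varepsilon_\sigma$, except on an event of probability at most $4\epsilon_n$. For a measurable function $\phi$ on point measures with values in $[0,1]$, set
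\[
m_l(\phi)=\E\big[\phi(\Xi')\,\1\{Q\le y,\,W=l\}\big],\qquad(P\phi)(\chi)=\E[\phi(\chi+\varepsilon_\sigma)].
\]
By exchangeability, $\E[WZ]=\lambda_n\E[Z\mid I'(\xi_1,\xi_2)=1]$ for every bounded symmetric function $Z$ of the rows. Together with \eqref{eq:plant} this gives, for $l\ge1$ and uniformly in $y$ and $\phi$,
\[
l\,m_l(\phi)=\lambda_n\E\big[\phi(\Xi'+\varepsilon_\sigma)\,\1\{Q\le y,\,W=l-1\}\big]+o(1)=\lambda_nm_{l-1}(P\phi)+o(1).
\]
Iterating, with iid copies $\sigma_1,\sigma_2,\dots$ of $\sigma$, we get for each fixed $l$
\[
m_l(\phi)=m_0(1)\,\frac{\lambda_n^l}{l!}\,\E[\phi(\varepsilon_{\sigma_1}+\dots+\varepsilon_{\sigma_l})]+o(1).
\]
Let $\Pi_n$ be the Poisson random measure with mean measure $\lambda_n\P(\sigma\in\cdot)$. Since $W$ is tight and $\lambda_n$ is bounded, we may sum over $l$ to obtain
\[
\E\big[\phi(\Xi')\1\{Q\le y\}\big]=m_0(1)\,e^{\lambda_n}\,\E[\phi(\Pi_n)]+o(1),
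\]
uniformly in $y$ and $\phi$. The choice $\phi=1$ shows that $m_0(1)e^{\lambda_n}=\P(Q\le y)+o(1)$. As $\Xi=\Xi'$ whp, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:main} and its corollaries}
Put $c=nc_n$. We apply Theorem~\ref{thm:dec} with
\[
g(x)=(\|x\|^2-c)^2,\qquad h(x,x')=2\langle x,x'\rangle^2,\qquad\kappa(x,x')=\langle x,x'\rangle/n ,
\]
so that $Q=n^2\|\S-c_n\I\|_F^2$. Only (D2) has to be checked. Given $L$, define
\[
A=\inf\Big\{x\ge0:\oF(x)\le\frac L{np}\Big\},\qquad v=\max\{A^2,\sqrt n\,p^{1/16}\},\qquad\mathcal G=\{x\in\R^n:\max_tx_t^2\le v\}.
\]
Then $\oF(A)\le L/(np)\le\P(|X|\ge A)$. In particular $p\,\mu(\mathcal G^c)\le L$.

\subsubsection*{Step 1: the interaction of two rows.}
Let $\bar X_{it}=X_{it}\1\{X_{it}^2\le v\}$. If $\xi_1,\xi_2\in\mathcal G$, then $T_{12}=\sum_t\bar X_{1t}\bar X_{2t}$. Since $|\E[\bar X_{11}]|\le v^{-1/2}$, this sum has mean between $0$ and $n/v\le v$. Its centered summands are bounded by $2v$ and its variance is at most $n$. By \eqref{eq:bb},
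\[
\P(\xi_1,\xi_2\in\mathcal G,\ |T_{12}|>35v)\le2\Big(\frac{en}{68v^2}\Big)^{17}\le2p^{-17/8}=o(p^{-2}).
\]
We take $w=2(35v)^2$. By subadditivity it remains to prove $\omega(Q,v^2)\to0$. Passing to subsequences, we may assume that either $v^2=np^{1/8}$ for all $n$, or $v=A^2$ for all $n$.

In both cases let $Q'$ be the value of $Q$ after replacing $\xi_1$ by an independent copy $\xi_1'$. Lemma~\ref{lem:replace} with $D=1$ gives
\begin{equation}\label{eq:flip}
\sup_z\P\big(\1\{Q\le z\}\ne\1\{Q'\le z\}\big)\le\sqrt2\,p^{-1/4}.
\end{equation}

\subsubsection*{Step 2: the case $v^2=np^{1/8}$.}
Put $\ell=np^{-1/16}$ and cover $(y,y+v^2]$ by $\lceil p^{3/16}\rceil$ adjacent half-open intervals of length $\ell$. If $Q$ lies in one of them and $|Q'-Q|>\ell$, then the event in \eqref{eq:flip} occurs at one of its endpoints. Hence
\[
\omega(Q,v^2)\le Cp^{3/16-1/4}+\P(|Q'-Q|\le\ell).
\]
Now $Q'-Q$ equals $2(\langle\xi_1',\xi_2\rangle^2-\langle\xi_1,\xi_2\rangle^2)$ plus terms that do not involve $\xi_2$. Realize $\xi_1$ and $\xi_1'$ as initial segments of two infinite iid sequences. The vectors $e_t=(X_{1t},X_{1t}')^\top/\sqrt n$ satisfy $\sum_{t\le n}e_te_t^\top\to\I_2$ and $\max_{t\le n}\|e_t\|\to0$ almost surely.

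By Lindeberg's theorem, conditionally on these two sequences, $(\langle\xi_1',\xi_2\rangle^2-\langle\xi_1,\xi_2\rangle^2)/n$ converges in law to a difference of two independent $\chi^2_1$ variables. The limit has a continuous distribution function, so the distribution functions converge uniformly. Since $\ell/n\to0$, conditioning on all rows except $\xi_2$ and dominated convergence give $\P(|Q'-Q|\le\ell)\to0$.

\subsubsection*{Step 3: the case $v=A^2$.}
Here $A\to\infty$. Let $X^*$ be independent of everything else and have the law of $X$ given $|X|\ge A$. Let $\xi_1^*$ be $\xi_1$ with a uniformly chosen coordinate replaced by $X^*$, and let $Q^*$ be the resulting value of $Q$. With $\pi=\P(|X|\ge A)\ge L/(np)$, the law of $\xi_1^*$ has $\mu$-density
\[
\varphi(x)=\frac{\#\{t:|x_t|\ge A\}}{n\pi},\qquad\text{and}\qquad\E[\varphi(\xi_1^*)]=\frac{1+(n-1)\pi}{n\pi}\le\frac{2p}L .
\]
By Markov's inequality and Lemma~\ref{lem:replace} with $D=p/\sqrt L$,
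\[
\sup_z\P\big(\1\{Q^*\le z\}\ne\1\{Q'\le z\}\big)\le2L^{-1/2}+\sqrt2\,L^{-1/8}\to0 .
\]
Combining this with \eqref{eq:flip}, we get uniformly over all intervals $J=(y,y']$
\begin{equation}\label{eq:stay}
\P(Q\in J)\le\P(Q\in J,\ Q^*\in J)+o(1).
\end{equation}
By exchangeability of the columns, we may assume in \eqref{eq:stay} that the replaced entry is $X_{11}$. Then $Q=f(X_{11})$ and $Q^*=f(X^*)$, where
\begin{equation}\label{eq:quartic}
\begin{gathered}
f(x)=x^4+2(R-c)x^2+4Vx+f(0),\\
R=\sum_{t\ge2}X_{1t}^2+\sum_{j\ge2}X_{j1}^2,\qquad V=\sum_{j,t\ge2}X_{j1}X_{jt}X_{1t}.
\end{gathered}
\end{equation}

Suppose first that $c=0$. The law of large numbers gives $R/(n+p)\to1$ in probability. The summands of $V$ are orthonormal, so $V=O_\P(n+p)$. Since $|X^*|\ge A\to\infty$ and $X_{11}=O_\P(1)$,
\[
Q^*-Q=(1+o_\P(1))(X^*)^4+(2+o_\P(1))(n+p)(X^*)^2>A^4/2\qquad\text{whp.}
\]
Thus \eqref{eq:stay} yields $\omega(Q,A^4/2)\to0$.

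Now let $c$ be arbitrary and let $\oF$ be regularly varying with index $-\alpha$. Put $\delta=1/(20\alpha)$ and $J=(y,y+(\delta A)^4]$. If $f(x)\in J$, then $x$ is within distance $\delta A$ of one of the four complex roots of the monic polynomial $f-y$. So $|x|/A$ lies in a union of four intervals of length $2\delta$, which does not depend on $X^*$.

The distribution function of $|X^*|/A$ converges uniformly to a Pareto distribution function whose density is at most $\alpha$. Hence, for large $n$ and all $y$,
\[
\P\big(Q^*\in J\mid(X_{it})\big)\le8\alpha\delta+o(1)\le\tfrac12 .
\]
Then \eqref{eq:stay} gives $\P(Q\in J)\le\frac12\P(Q\in J)+o(1)$, that is, $\omega(Q,(\delta A)^4)\to0$.

In both situations subadditivity gives $\omega(Q,v^2)\to0$, and (D2) is proved. \qed

\begin{proof}[Proof of Corollaries \ref{cor:gumbel} and \ref{cor:rv}]
Let $f\ge0$ be continuous with compact support, and let $K$ be a relatively compact interval containing the support. Then $N_n(K)\cid N(K)$, which is Poisson. Apply Theorem~\ref{thm:main} with $B_n=\{s:d_p(\sqrt ns-d_p)\in K\}$. Since $\exp(-\int f\,dN_n)$ is a function of $\Xi_n$ with values in $[0,1]$,
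\[
\E\big[\1\{Y_n\le y\}\,e^{-\int f\,dN_n}\big]-\P(Y_n\le y)\,\E\big[e^{-\int f\,dN_n}\big]\to0 .
\]
This proves Corollary~\ref{cor:gumbel}. The same argument applies to $M_n$, by Theorem~\ref{thm:pp}. The statements about $\zeta_n$ follow from Theorem~\ref{thm:hk} and Corollary~\ref{cor:regimes}(i).
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
Choose integers $n_k\uparrow\infty$ such that $A_k=\sqrt{n_k}\log^2n_k$ satisfies $1<A_{k-1}\le(\log n_k)^{1/4}$ and $\sum_kA_k^2n_k^{-2}<1/2$. Let $X$ be symmetric with $\P(|X|=A_k)=n_k^{-2}$. Put the remaining mass on $\pm a$, where $a\in(1/\sqrt2,1)$ is determined by $\E[X^2]=1$. All moments of order below four are finite.

Take $p=n=n_k$, $A=A_k$ and $D=(\log n)^{1/4}$. The number $K$ of data with $|X_{it}|>D$ converges in law to $\Poi(1)$, and whp all of them have modulus $A$. Given $K=0$, the data are iid, symmetric, bounded by $D$ and of variance at most one. Denote by $\bar Q$ and $\bar T_{ij}$ the values of $n^2\|\S\|_F^2$ and $T_{ij}$ for such data.

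By \eqref{eq:quartic}, resampling one entry changes $\bar Q$ by $O(nD^4)$ in $L^2$. The Efron--Stein inequality gives $\Var(\bar Q)=O(n^4D^8)$, so $\bar Q=\E[\bar Q]+o_\P(A^4)$. Hoeffding's inequality gives $\max_{i<j}|\bar T_{ij}|\le3\sqrt n\log n=o(A)$ whp.

Given $K=1$, the data arise, up to permutations of rows and columns, from the bounded data by replacing the entry $(1,1)$ with a variable that equals $\pm A$ whp. By \eqref{eq:quartic} this adds $A^4+O(nD^2A^2)+O_\P(nA)=(1+o_\P(1))A^4$ to $\bar Q$. Whp another entry of the first column has the same sign, and then some $T_{1j}$ is at least $aA-o(A)$.

Consider the events $\{n^2\|\S\|_F^2>\E[\bar Q]+A^4/2\}$ and $\{nS_{(1)}>A/2\}$. Let $p_{00},p_{01},p_{10},p_{11}$ be the joint probabilities of their indicators. The cases $K=0$ and $K=1$ show that $p_{00},p_{11}\ge e^{-1}-o(1)$. The covariance of the indicators is therefore
\[
p_{00}p_{11}-p_{01}p_{10}\ge e^{-2}-\tfrac14(1-2e^{-1})^2-o(1)>0.11
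\]
for large $k$. \qed

\section{Auxiliary results}\label{sec:aux}

The first lemma is the quadratic case of an average sensitivity bound from \cite{DRST,HKM}. We include its short proof. For a real function $f$ on $\{-1,1\}^m$, let
\[
\mathrm{AS}(f)=\sum_{i=1}^m\P\big(\1\{f(z)>0\}\ne\1\{f(z^{(i)})>0\}\big),
\]
where $z$ is uniform and $z^{(i)}$ is $z$ with the $i$-th sign reversed.

\begin{lemma}\label{lem:as}
If $f$ is a polynomial of degree at most two, then $\mathrm{AS}(f)\le\sqrt2\,m^{3/4}$.
\end{lemma}
\begin{proof}
Let $\partial_i\phi=\frac12(\phi|_{z_i=1}-\phi|_{z_i=-1})$, $s=2\cdot\1\{f>0\}-1$ and $s_i=2\cdot\1\{\partial_if>0\}-1$. Then $s_i$ does not depend on $z_i$, and $|\partial_is|=s_i\partial_is$. Hence $\mathrm{AS}(f)=\sum_i\E|\partial_is|=\E[s\sum_iz_is_i]$. For $i\ne j$ we have $\E[z_iz_js_is_j]=\E[\partial_js_i\,\partial_is_j]\le\E|\partial_js_i|$. The Cauchy--Schwarz inequality now gives
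\[
\mathrm{AS}(f)^2\le m+\sum_i\mathrm{AS}(\partial_if).
\]
Constants have sensitivity zero. So $\mathrm{AS}\le\sqrt m$ in degree one, and $\mathrm{AS}^2\le m+m^{3/2}$ in degree two.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $Q(x_1,\dots,x_p)=\sum_ig(x_i)+\sum_{i<j}h(x_i,x_j)$ with $h$ symmetric. Let $\xi_1,\dots,\xi_p$ be iid with law $\mu$, and let $\eta$ be independent of them with law $\nu=\varphi\,\mu$. For all $y\in\R$ and $D\ge1$,
\[
\P\big(\1\{Q(\eta,\xi_2,\dots,\xi_p)\le y\}\ne\1\{Q(\xi_1,\dots,\xi_p)\le y\}\big)\le\nu(\varphi>D)+\sqrt2\,(D/p)^{1/4}.
\]
\end{lemma}
\begin{proof}
Call the left-hand side $r$. It is the integral against $\nu$ of a function with values in $[0,1]$. Moreover $\varphi\1\{\varphi\le D\}$ is dominated by a probability density bounded by $D$. So we may assume $\varphi\le D$.

With $\beta=1/D$ we can then write $\mu=\beta(\mu+\nu)/2+(1-\beta)\mu'$ for a probability measure $\mu'$. Generate the rows independently as follows. Index $i$ is \emph{active} with probability $\beta$. An active index receives independent candidates $\xi_i^+\sim\mu$ and $\xi_i^-\sim\nu$, and a fair sign that selects one of them. An inactive index receives a sample from $\mu'$. The resulting rows are iid with law $\mu$.

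By symmetry, the expected number of active indices at which reversing the sign changes $\1\{Q\le y\}$ equals $p\beta r$. Given everything except the signs, $Q-y$ is a sum of functions of at most two signs, hence a polynomial of degree at most two. If $m$ is the number of active indices, Lemma~\ref{lem:as} and Jensen's inequality give
\[
p\beta r\le\sqrt2\,\E[m^{3/4}]\le\sqrt2\,(p\beta)^{3/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hub}
For each $n$, let $\xi_1,\dots,\xi_p$ be iid, let $I$ be a symmetric $\{0,1\}$-valued function, and put $q(x)=\E[I(x,\xi_1)]$. If $W=\sum_{i<j}I(\xi_i,\xi_j)\cid\Poi(\lambda)$, then $p\,\P(q(\xi_1)>\epsilon/p)\to0$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
Suppose that $p\,\P(q(\xi_1)>\epsilon/p)\ge\gamma>0$ along a subsequence, and fix an integer $m>2\lambda/\epsilon$. With probability at least some $c>0$ for large $n$, there are $m$ indices $i\le p/2$ with $q(\xi_i)>\epsilon/p$. Condition on $(\xi_i)_{i\le p/2}$ in this event, and call the first $m$ such rows $x_1,\dots,x_m$.

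For $l\le m$ and $j>p/2$, keep the indicator $I(x_l,\xi_j)$ with probability $\epsilon/(pq(x_l))$, independently. Let $V_j$ be the sum over $l$ of the kept indicators. The $V_j$ are iid with values in $\{0,\dots,m\}$ and mean $m\epsilon/p$, and $V=\sum_jV_j\le W$.

Let $z>1$. For $v\in\{0,\dots,m\}$ we have $z^v\ge1+(z-1)v$ and $z^{2v}\le1+z^{2m}v$. Thus, conditionally,
\[
\E[z^V]\ge\big(1+(z-1)m\epsilon/p\big)^{p/2},\qquad\E[z^{2V}]\le\exp(z^{2m}m\epsilon).
\]
Use $\min(z^W,K)\ge\min(z^V,K)\ge z^V-z^{2V}/K$, and let first $n\to\infty$ and then $K\to\infty$. This gives $e^{\lambda(z-1)}\ge c\,e^{(z-1)m\epsilon/2}$ for all $z>1$. That is impossible, since $m\epsilon/2>\lambda$.
\end{proof}

The proof of the next lemma adapts the argument for products of regularly varying variables in \cite{EG} to a triangular array. Standard facts on regular variation are taken from \cite{BGT}.

\begin{lemma}\label{lem:prod}
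Assume \eqref{RV}. There is a sequence $m_n$ such that:
\begin{enumerate}
\item[(a)] $np\,\oF(m_n)\to0$ and $b_n/(m_na_p)\to\infty$; in particular $a_{np}a_p=o(b_n)$;
\item[(b)] $n\tilde p\,\P(XX'>xb_n,\ |X|,|X'|\le m_n)\to\theta x^{-\alpha}$, uniformly in $x\ge x_0$ for each $x_0>0$;
\item[(c)] $b_n=(np^2)^{1/\alpha+o(1)}$;
\item[(d)] if $\oF(x)\sim Cx^{-\alpha}$, then $b_n^\alpha\sim\frac12C^2np^2\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U,U'$ be iid with the law of $X/a_p$ given $|X|>a_p$. Put $G(v)=\P(|U|>v)$ and $K(z)=\P(|UU'|>z)$. Then
\[
H_n(a_p^2z)=n\tilde p\,\oF(a_p)^2K(z),\qquad n\tilde p\,\oF(a_p)^2\sim n/2 .
\]
Since $a_p\to\infty$, the variable $|U|$ converges in law to a Pareto variable with index $\alpha$. For fixed $x>0$ we also have $G(xv)/G(v)\to x^{-\alpha}$, uniformly in $v\ge\max(1,1/x)$. As $K\ge G$, it follows that $z_n:=b_n/a_p^2\to\infty$.

For fixed $k>1$, the uniform convergence theorem gives
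\[
\frac{K(z_n)}{G(z_n)}\ge\E\Big[\frac{G(z_n/|U'|)}{G(z_n)}\,\1\{|U'|\le k\}\Big]\to\int_1^kv^\alpha\,\alpha v^{-\alpha-1}\,dv=\alpha\log k .
\]
Hence $G(z_n)=o(K(z_n))$. Now fix $x>0$ and take $k=\max(1,1/x)$. Since $G(z_n/k)=O(G(z_n))$,
\begin{align*}
K(xz_n)&=\E\big[G(xz_n/|U'|)\,\1\{|U'|\le z_n/k\}\big]+O(G(z_n))\\
&=(x^{-\alpha}+o(1))\,\E\big[G(z_n/|U'|)\,\1\{|U'|\le z_n/k\}\big]+O(G(z_n))=(x^{-\alpha}+o(1))K(z_n).
\end{align*}
By definition $H_n(b_n)\le1<H_n(xb_n)$ for $x<1$. We conclude that $H_n(xb_n)\to x^{-\alpha}$ for all $x>0$.

(a) We have $nK(z_n)\to2$, so $nG(z_n)\to0$. This means $np\,\oF(b_n/a_p)\to0$. By regular variation, $np\,\oF(\delta b_n/a_p)\to0$ for every fixed $\delta>0$, and hence also for some sequence $\delta_n\to0$. Take $m_n=\delta_nb_n/a_p$. Then $m_n\ge a_{np}$ eventually.

(b) By \eqref{RV}, $\P(\pm U>v)=(q_\pm+o(1))G(v)$ uniformly in $v\ge0$. Conditioning first on one factor and then on the other gives $\P(UU'>z)=(\theta+o(1))K(z)$ uniformly in $z>0$. Therefore
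\[
n\tilde p\,\P\big(XX'>xb_n,\ \min(|X|,|X'|)>a_p\big)\to\theta x^{-\alpha}.
\]
For large $n$ the event in (b) is contained in this one, because it forces both factors to exceed $xa_p/\delta_n$ in modulus. The difference of the two events contributes at most $np^2\,\oF(m_n)\oF(a_p)\to0$. Uniformity follows from monotonicity in $x$.

(c) The lower bound follows from $b_n\ge a_{np}a_p$, valid for large $n$. The upper bound follows from $H_n(x)\le np^2\,\E[|X|^r]^2x^{-r}$ for $0<r<\alpha$.

(d) Here $G(v)\sim v^{-\alpha}$ uniformly in $v\ge1$. Conditioning twice gives $K(z_n)\sim z_n^{-\alpha}(1+\alpha\log z_n)$, the tail of a product of two Pareto variables. From $nK(z_n)\to2$ we get $z_n^\alpha\sim\frac12n\log n$. Finally $a_p^\alpha\sim Cp$.
\end{proof}

The last lemma is a classical form of Cram\'er's theorem; see \cite{Fel}.

\begin{lemma}\label{lem:cramer}
For each $n$, let $Z$ be a sum of $n$ iid centered variables bounded in modulus by $\delta_n$, with $\Var(Z)=1$. If $x=x_n\to\infty$ and $x^3\delta_n\to0$, then $\P(Z>x)\sim\oP(x)$.
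\end{lemma}
\begin{proof}
The function $k(s)=\log\E[e^{sZ}]$ satisfies $|k'''|\le2\delta_nk''$. Hence
\[
k''(x)=1+O(\delta_nx),\qquad k'(x)=x+O(\delta_nx^2),\qquad k(x)=x^2/2+o(1).
\]
Let $\wt\E$ denote expectation under the measure with density $e^{xZ-k(x)}$. By the Berry--Esseen theorem, the law of $Z-x$ under this measure is within Kolmogorov distance $O(\delta_nx^2)$ of the standard normal law. Therefore
\[
\P(Z>x)=e^{k(x)-x^2}\,\wt\E\big[e^{-x(Z-x)}\1\{Z>x\}\big]=e^{-x^2/2+o(1)}\big(e^{x^2/2}\oP(x)+O(\delta_nx^2)\big).
\]
Since $e^{x^2/2}\oP(x)$ is of order $1/x$, the error term is negligible.
\end{proof}

\end{document}
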